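# On the best approximation ratio for the distance-$d$ flow coloring problem

Claude

*Autonomous unpublished manuscript*

**RESUMO**

No problema de coloração de fluxo com distância $d$, demandas inteiras são enviadas a um nó de destino e as arestas usadas são coloridas, com multiplicidade, de modo que arestas de mesma cor estejam a distância pelo menos $d$. Caminhos mínimos fornecem a razão de aproximação $\rho_d=(d+1)/\lceil d/2\rceil$. Provamos que nenhuma constante menor é alcançável em tempo polinomial, mesmo com uma única origem. Para $d\ge3$, supomos $\mathrm P\ne\mathrm{NP}$. Para $d=2$, supomos a Hipótese de Expansão de Conjuntos Pequenos e $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**PALAVRAS CHAVE.** Coloração de fluxo. Ponderação de rodadas. Inaproximabilidade.

**ABSTRACT**

Consider a graph with a sink node and integer demands to be sent to it along paths. The distance-$d$ flow coloring problem asks for the paths and for a coloring of their edges, counted with multiplicity, in which edges of the same color are at distance at least $d$. The number of colors is to be minimized. Routing along shortest paths gives the approximation ratio $\rho_d=(d+1)/\lceil d/2\rceil$. We show that no smaller constant ratio can be achieved in polynomial time, even with one source. For every $d\ge3$, this holds unless $\mathrm P=\mathrm{NP}$, and it also holds for the linear relaxation, known as the round weighting problem. For $d=2$, it holds under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and every ratio below 2 is NP-hard. With no complexity assumption, we show that the integrality gap is exactly $\rho_d$ for every $d\ge2$, however large the total demand is.

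**KEYWORDS.** Flow coloring problem. Round weighting problem. Hardness of approximation. Integrality gap.

## 1. Introduction

Let $\mathcal N=(G,t,b)$ consist of a connected undirected graph $G=(V,E)$, a *sink* $t\in V$ and a *demand function* $b:V-t\to\mathbb Z_+$. A node with positive demand is a *source*, and $B\ge1$ denotes the total demand. Fix an integer $d\ge1$. The distance between two edges is the least distance in $G$ between an end of one and an end of the other. Two edges *conflict* if their distance is less than $d$. A *round* is a set of edges no two of which conflict.

A *flow* $\phi$ is a multiset of simple paths with $b(v)$ paths from each source $v$ to $t$. It defines a multigraph $G_\phi$, which has one copy of an edge for each path using that edge. The *distance-$d$ flow coloring problem* (FCP$_d$) is to find a flow $\phi$ and a coloring of the edges of $G_\phi$, with as few colors as possible, in which conflicting edges get different colors. In particular, parallel copies get different colors. We denote the optimum by $\chi_d(\mathcal N)$.

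Let $\mathcal P_v$ be the set of paths from $v$ to $t$ and $\mathcal M$ the set of rounds. Then FCP$_d$ is the integer version of the linear program

$$\min\ \sum_{M\in\mathcal M}w_M \tag{1}$$

$$\text{s.t.: }\ \sum_{P\in\mathcal P_v}x_P=b(v),\qquad\forall v\in V-t, \tag{2}$$

$$\sum_{P\ni e}x_P\le\sum_{M\ni e}w_M,\qquad\forall e\in E, \tag{3}$$

$$x\ge0,\quad w\ge0. \tag{4}$$

This program is the *round weighting problem* with one sink (RWP$_d$). We denote its optimum by $\chi_d^*(\mathcal N)$.

As an example, take $d=2$ and a cycle with six nodes, where the node opposite to $t$ is the only source and has demand 2. Sending both units along the same side requires six colors. Sending one unit along each side requires three, because opposite edges can share a color.

Klasing et al. [2008] introduced round weighting to model bandwidth allocation in radio networks. In their interference model, they proved that it is hard to approximate within $|V|^{1-\varepsilon}$ for general traffic, whereas traffic toward one sink admits a 4-approximation. The symmetric model used here was studied by Huiban [2009] and Bermond et al. [2016], who obtained bounds for general graphs and exact values for grids. In this model, the shortest-path argument behind those works gives the ratio

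$$\rho_d=\frac{d+1}{\lceil d/2\rceil}=\begin{cases}2,& d\text{ odd},\\ 2+2/d,& d\text{ even}.\end{cases}$$

The integer problem was studied by Campêlo et al. [2012, 2015]. The second work proves that FCP$_d$ is NP-hard on bipartite graphs, with one source if $d\ge3$ and with several sources if $d=2$. For $d=1$, the minimum maximum flow degree is a lower bound that can be computed in polynomial time, by maximum flows [Campêlo and Matias, 2021] or by linear programming [Campêlo and Matias, n.d.]. Together with the theorem of Shannon [1949], it already gives the ratio $3/2<\rho_1$.

Thus a careful choice of the flow beats shortest paths when $d=1$. This raises the question of whether some other flow or lower bound does the same when interference reaches farther. As far as we know, the best ratio had not been determined for any $d\ge2$. We prove the following results, all on instances with one source.

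1. For every $d\ge3$ and $\varepsilon>0$, it is NP-hard to approximate FCP$_d$ or RWP$_d$ within $\rho_d-\varepsilon$ (Theorem 1).
2. It is NP-hard to approximate FCP$_2$ or RWP$_2$ within $2-\varepsilon$ (Theorem 2).
3. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds solutions of FCP$_2$ within $\rho_2-\varepsilon=3-\varepsilon$ of the optimum (Theorem 3).
4. For every $d\ge2$ and every value of $B$, the supremum of $\chi_d/\chi_d^*$ is $\rho_d$ (Theorem 4).

The difficulty in the reductions is that the same graph determines both routing and interference. Every edge added to create a conflict can also carry flow, and so may let the flow bypass the construction. We allow these shortcuts, but make them as expensive as shortest-path routing.

Section 2 recalls the basic bounds. Sections 3 and 4 treat $d\ge3$ and $d=2$, respectively. Section 5 determines the integrality gap, and Section 6 lists the questions that remain.

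## 2. Basic bounds

Throughout the paper, $r=\lceil d/2\rceil$, and $\alpha(H)$ is the independence number of a graph $H$.

Let $\lambda:E\to\mathbb R_+$ satisfy $\lambda(M)\le1$ for every round $M$. Multiplying Constraints (3) by $\lambda$ and adding them, we see that every feasible solution $(x,w)$ of value $k$ satisfies

$$\sum_P x_P\,\lambda(P)\le k. \tag{5}$$

For instance, $\lambda$ may be the indicator of a set of pairwise conflicting edges.

The next proposition is the standard argument mentioned in the introduction.

**Proposition 1.** *Let $LB=\sum_v b(v)\min\{\operatorname{dist}(v,t),r\}$ and $UB=\sum_v b(v)\min\{\operatorname{dist}(v,t),d+1\}$. Then*
$$LB\le\chi_d^*(\mathcal N)\le\chi_d(\mathcal N)\le UB\le\rho_d\,LB,$$
*and an integer solution of value $UB$ can be found in polynomial time.*

*Proof.* The edges with an end within distance $r-1$ of $t$ pairwise conflict, since $2r-2<d$. Each path from $v$ to $t$ contains at least $\min\{\operatorname{dist}(v,t),r\}$ of them. So (5) gives the first inequality.

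To obtain $UB$, send each unit along a shortest path and color that path cyclically with at most $d+1$ colors of its own. The last inequality holds term by term. $\square$

Our NP-hardness proofs use the following consequence of the PCP theorem [Feige et al., 1996; Arora and Safra, 1998].

**Fact 1.** *For every fixed integer $c\ge2$, given a graph $H$ and an integer $B$, it is NP-hard to distinguish $\alpha(H)\ge B$ from $\alpha(H)\le B/c^2$.*

We may assume that $c^2\le B\le|V(H)|$, since otherwise one of the two cases is impossible.

## 3. Interference distance at least three

In this section, $d\ge3$. We first build a graph that creates prescribed conflicts but is expensive to traverse. We then attach it to a family of disjoint paths.

### 3.1. The relay graph

**Proposition 2.** *Given a finite set $X$ and a set $\Lambda$ of unordered pairs of its elements, one can build in polynomial time a graph $R$ with $X\subseteq V(R)$ such that:*

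*(a) distinct $y,z\in X$ are at distance $d-1$ if $\{y,z\}\in\Lambda$, and at distance $d$ otherwise;*

*(b) every edge of $R$ is within distance $d-1$ of every other edge and of every node of $X$.*

*Proof.* Let $h=\lfloor d/2\rfloor-1$. Attach to each $y\in X$ its own path of length $h$, and call the other end $y'$. If $h=0$, then $y'=y$.

- If $d$ is even, then $d=2h+2$ and $h\ge1$. Add a central node adjacent to every $y'$, and add the edge $y'z'$ for each $\{y,z\}\in\Lambda$. The distance from $y'$ to $z'$ is 1 for pairs in $\Lambda$ and 2 for other pairs, which gives (a). Every edge has an end within distance $h$ of the central node, and every node of $X$ is within distance $h+1$ of it. This gives (b).
- If $d$ is odd, then $d=2h+3$. Add a clique that has a node adjacent to $y'$ for each $y\in X$, and a node adjacent to $y'$ and $z'$ for each $\{y,z\}\in\Lambda$. The distance from $y'$ to $z'$ is 2 for pairs in $\Lambda$ and 3 for other pairs, which gives (a). Every edge has an end within distance $h$ of the clique, and every node of $X$ is within distance $h+1$ of it. Since $h+1+(h+1)=d-1$, we get (b). $\square$

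### 3.2. The instance

Let $H_1,\dots,H_m$ be graphs on a common node set $U$, and let $\ell=2m+3d$. Join a source $s$ of demand $B$ to $t$ by internally disjoint paths
$$P_u=(s=u_0,u_1,\dots,u_\ell=t),\qquad u\in U,$$
which we call *tracks*. Node $u_i$ has *position* $i$, and we write $e(u,i)=u_{i-1}u_i$.

For $1\le j\le m$, node $u_{2d+2j}$ is the *gate* of $u$ with *index* $j$, and $e(u,2d+2j)$ is its *entry edge*. The nodes $u_{\ell-r},\dots,u_{\ell-1}$ are *terminals*. They come after all the gates.

Two distinct gates are *linked* if their indices differ, or if they have the same index $j$ and belong to nodes adjacent in $H_j$. Let $X$ consist of all gates and terminals, and let $\Lambda$ consist of the linked pairs of gates. Add the graph $R$ of Proposition 2, so that it meets the tracks exactly in $X$. We call the resulting instance $\mathcal N_1$.

Consider a path whose ends are track nodes. We call each of its maximal nonempty subpaths formed by edges of $R$ a *detour*. A detour joins two distinct nodes of $X$. By Proposition 2(a), it has at least $d-1$ edges, and at least $d$ unless its ends are linked gates.

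**Proposition 3.** *In $\mathcal N_1$:*

*(a) for $u\in U$ and $1\le i\le r$, the set $\{e(u,i),\,e(u,\ell+1-i)\}$ is a round;*

*(b) for each $i$ with $r<i\le\ell-r$, there is an index $j(i)$ such that $\{e(u,i):u\in I\}$ is a round for every independent set $I$ of $H_{j(i)}$.*

*Proof.* (a) All nodes of $X$ have position at least $2d+2$. Hence every node within distance $d-1$ of $e(u,i)$ is a track node of position at most $r+d-1$. The ends of $e(u,\ell+1-i)$ have position at least $\ell-r$, which is larger.

(b) At most one of the positions $i-1$ and $i$ holds gates. Let $j(i)$ be their index, or 1 if there are none. Suppose that a path of length at most $d-1$ joins an end of $e(u,i)$ to an end of $e(v,i)$, for distinct $u,v\in I$.

If the path has no detour, it passes through $s$ or $t$. Its length is then at least $2r\ge d$, a contradiction. So it has a detour, which must be the whole path and must join linked gates. Both gates have index $j(i)$, and so $uv\in E(H_{j(i)})$, again a contradiction. $\square$

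The next proposition shows that, when the tracks cannot be used efficiently, the cost per unit of demand is close to $d+1$.

**Proposition 4.** *Let $(x,w)$ be a feasible solution of (1)–(4) for $\mathcal N_1$, of value $k$. Let $U_0=\{u:x_{P_u}>0\}$ and $c>0$. If $U_0=\emptyset$ or $\sum_{j=1}^m 1/\alpha(H_j[U_0])\ge c$, then*
$$B\le\frac{k}{d+1}+\frac kc.$$

*Proof.* Let $Q$ consist of the edges of $R$ and the last $r$ edges of every track.

*Claim.* The edges of $Q$ pairwise conflict, and every path from $s$ to $t$ other than a track has at least $d+1$ edges in $Q$.

*Proof of the Claim.* The track edges of $Q$ pairwise conflict, as in Proposition 1. Each of them has a terminal as an end, so Proposition 2(b) covers all other pairs.

A path from $s$ to $t$ other than a track has a detour. Let $y$ be the final node of its last detour. Since the path cannot return to $s$, it follows the track of $y$ from $y$ to $t$. If $y$ is a gate, we count at least $(d-1)+r\ge d+1$ edges of $Q$, because $r\ge2$. If $y$ is a terminal, the detour has at least $d$ edges and is followed by at least one more edge of $Q$. $\square$

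By the claim and (5), the paths other than the tracks carry at most $k/(d+1)$ units. It remains to bound the flow on the tracks when $U_0\ne\emptyset$.

For $u\in U_0$ and each $j$, give weight $1/\alpha(H_j[U_0])$ to the entry edge of the gate of $u$ with index $j$. Give weight zero to all other edges. Entry edges of linked gates conflict. Hence the entry edges in a round have a common index $j$ and correspond to an independent set of $H_j$. So every round has weight at most 1, while each track $P_u$ with $u\in U_0$ has weight at least $c$. By (5), the tracks carry at most $k/c$ units. $\square$

**Theorem 1.** *Fix $d\ge3$ and $\varepsilon>0$. For instances with one source and $B\le|V|$, it is NP-hard to distinguish*
$$\chi_d(\mathcal N)\le(r+\varepsilon)B\qquad\text{from}\qquad\chi_d^*(\mathcal N)\ge(d+1-\varepsilon)B.$$
*Hence, unless $\mathrm P=\mathrm{NP}$, the best constant approximation ratio achievable in polynomial time is exactly $\rho_d$, for both FCP$_d$ and RWP$_d$.*

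*Proof.* Take $(H,B)$ as in Fact 1. Build $\mathcal N_1$ with $m=\lceil B/c\rceil\le2B/c$ and $H_1=\dots=H_m=H$.

Suppose that $H$ has an independent set $I$ of size $B$. Send one unit along $P_u$ for each $u\in I$. The rounds of Proposition 3 cover these tracks, so
$$\chi_d(\mathcal N_1)\le rB+\ell\le\Big(r+\frac{3d+4}{c}\Big)B.$$

If instead $\alpha(H)\le B/c^2$, then $m/\alpha(H)\ge c$. Proposition 4 gives
$$\chi_d^*(\mathcal N_1)\ge\Big(\frac1{d+1}+\frac1c\Big)^{-1}B.$$

A sufficiently large constant $c$ gives the stated gap. The last assertion follows from $\chi_d^*\le\chi_d$ and Proposition 1. $\square$

## 4. Interference distance two

For $d=2$, the rounds are the induced matchings of $G$. A conflict is now created by a single edge, which makes shortcuts cheaper. The method of Section 3 then gives only the factor 2. We present this bound first, and then reach the factor 3 with a different construction.

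### 4.1. NP-hardness with one source

**Theorem 2.** *Fix $\varepsilon>0$. For instances with one source and $B\le|V|$, it is NP-hard to distinguish $\chi_2(\mathcal N)\le(1+\varepsilon)B$ from $\chi_2^*(\mathcal N)\ge(2-\varepsilon)B$.*

*Proof.* Take $(H,B)$ as in Fact 1, and let $m=\lceil B/c\rceil\ge2$. Use tracks $P_u$, $u\in V(H)$, of length $2m+1$. The gate of $u$ with index $j$ is now $u_{2j}$, with entry edge $e(u,2j)$. Define linked gates as before, with every $H_j=H$, and join each linked pair by an edge. An edge between gates of different indices is a *cross edge*. Call this instance $\mathcal N_2$.

Let $I$ be an independent set of size $B$. The first and last edges of a track form a round. For $2\le i\le2m$, so does $\{e(u,i):u\in I\}$, because its gates are pairwise nonadjacent and its other nodes have neighbors only on their own tracks. Thus $\chi_2(\mathcal N_2)\le B+2m\le(1+4/c)B$.

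Now let $\alpha(H)\le B/c^2$, and consider a fractional solution of value $k$. Every gate is adjacent to an end of every cross edge. Therefore the cross edges and the edges at $t$ pairwise conflict. A path to $t$ with a cross edge has at least two edges in this set. By (5), such paths carry at most $k/2$ units.

Any other path changes position by at most one at each step, so it contains at least $m$ entry edges. A round contains at most $\alpha(H)$ entry edges. By (5), these paths carry at most $k\alpha(H)/m\le k/c$ units. Hence $B\le k/2+k/c$, and a sufficiently large $c$ completes the proof. $\square$

### 4.2. An instance with overlapping windows

Let $\Gamma=(W,F)$ be a graph with at least one edge, and let $q\ge2$ be an integer. Name the ends of each $f\in F$ as $f^0$ and $f^1$, in any order. For $F'\subseteq F$, let $\nu(F')$ be the number of nodes incident with edges of $F'$. For $\gamma\ge0$, we call $F'$ *$\gamma$-dense* if
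$$|F'|>(1+\gamma)\,\nu(F').$$

For each $f\in F$, take the path
$$s,\ (f,0),\ (f,1),\ \dots,\ (f,6q-1),\ t$$
and subdivide once each of its edges other than the first and the last. The result is the *track* of $f$. Distinct tracks share only $s$ and $t$. We use the following terms.

- *Layer* $\sigma$ is the set $\{(f,\sigma):f\in F\}$. Its nodes have *height* $\lceil\sigma/2\rceil\in\{0,\dots,3q\}$.
- The *label* of $(f,\sigma)$ is $f^0$ if $\sigma$ is even and $f^1$ if $\sigma$ is odd.
- For $-1\le i\le q$, *window* $i$ is the union of the layers with height in $[3i,3i+3]$.

There are $q+2$ windows. A layer lies in two windows if its height is a multiple of 3, and in one otherwise.

We now add edges called *chords*. Two nodes in the same layer are joined if their labels differ. Two nodes in different layers are joined if some window contains both. Finally, $s$ receives demand $B$. We call this instance $\mathcal N_3(\Gamma,q,B)$.

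**Proposition 5.** *For every nonempty $F_0\subseteq F$, Program (1)–(4) for $\mathcal N_3(\Gamma,q,B)$ has a solution of value at most*
$$B\Big(1+12q\,\frac{\nu(F_0)}{|F_0|}\Big).$$
*This solution is integer if $|F_0|=B$.*

*Proof.* Send $B/|F_0|$ units along the track of each $f\in F_0$. Since $q\ge2$, no window contains both the first and the last layer. So the first and last edges of each track form a round.

Each other track edge has exactly one end in a layer. Group these edges by their place along the track and by the label of that end. There are at most $12q\,\nu(F_0)$ groups. Within a group, the layer nodes are pairwise nonadjacent, and the subdividing nodes have neighbors only on their own tracks. Hence each group is a round. Give weight $B/|F_0|$ to all these rounds. $\square$

Conversely, an integer solution with noticeably fewer than $3B$ colors reveals a small dense subgraph of $\Gamma$. The proof averages over the windows, so that a chord is charged once for each unit of height that it gains.

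**Proposition 6.** *Let $\gamma\ge0$. Given a solution of FCP$_2$ on $\mathcal N_3(\Gamma,q,B)$ with*
$$k<\frac{3qB}{(1+\gamma)(q+2)}$$
*colors, one can find a $\gamma$-dense set of at most $B$ edges of $\Gamma$, in time polynomial in $|F|$, $q$ and $B$.*

*Proof.* Let $\phi$ be the flow. The layer nodes along any of its paths start at height 0 and end at height $3q$. Consecutive ones are joined by a chord or by two edges of a track.

For $1\le j\le3q$, consider the first such step of the path that reaches height at least $j$. It is either a chord or the piece of some track from $(f,2j-2)$ to $(f,2j-1)$. Let $x_j(f)$ count the paths of $\phi$ for which it is this piece of the track of $f$. Then $\sum_f x_j(f)\le B$.

The *span* of a chord is the absolute difference between the heights of its ends. Let $C$ be the sum of the spans of all chord copies in $G_\phi$. On a given path, a chord is the step considered for at most as many values of $j$ as its span. Therefore
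$$3qB\le C+\sum_{j=1}^{3q}\sum_{f\in F}x_j(f). \tag{6}$$

Fix $j$ and $\sigma\in\{2j-2,2j-1\}$. For each label occurring in layer $\sigma$, choose a node $(f,\sigma)$ with that label that maximizes $x_j(f)$. Consider the edge at this node in the piece of track from $(f,2j-2)$ to $(f,2j-1)$, and *mark* $x_j(f)$ of its copies in $G_\phi$. Let $y_\sigma$ be the number of copies marked at layer $\sigma$. Copies marked at different layers are copies of different edges.

*Claim 1.* $(q+2)k\ge C+\sum_\sigma y_\sigma$.

*Proof of Claim 1.* For a given window, collect the copies marked at its layers and the copies of chords of positive span with an end in the window. We show that any two collected copies conflict.

Choose for each of the two an end in the window. If these ends are in different layers, they are adjacent. Suppose that they are in the same layer. If one of the copies is a chord, its other end lies in a different layer and is adjacent to every node of this layer. If both copies are marked, the chosen ends either coincide or have different labels, in which case they are adjacent. Thus each window collects at most $k$ copies.

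Every marked copy is collected at least once. Now take a chord of positive span, whose ends lie in some window $i$. If its span is 2, one end has height $3i$ or $3i+3$, and so lies in a second window. If its span is 3, it meets windows $i-1$, $i$ and $i+1$. Hence each chord copy is collected at least as many times as its span. Summing over the windows proves the claim. $\square$

For $1\le a\le B$, let $F_{j,a}=\{f:x_j(f)\ge a\}$. Each of these sets has at most $B$ edges.

*Claim 2.* $y_{2j-2}+y_{2j-1}\ge\sum_{a=1}^B\nu(F_{j,a})$.

*Proof of Claim 2.* For a label $z$ of layer $2j-2$, the maximum of $x_j(f)$ over the edges with $f^0=z$ equals the number of values $a$ for which $F_{j,a}$ contains such an edge. So $y_{2j-2}=\sum_a|\{f^0:f\in F_{j,a}\}|$. Likewise, $y_{2j-1}=\sum_a|\{f^1:f\in F_{j,a}\}|$. Adding the two equalities proves the claim. $\square$

Suppose that no set $F_{j,a}$ is $\gamma$-dense. Since $\sum_a|F_{j,a}|=\sum_f x_j(f)$, the two claims and (6) give
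$$(q+2)k\ \ge\ C+\frac1{1+\gamma}\sum_j\sum_f x_j(f)\ \ge\ \frac{3qB}{1+\gamma},$$
contrary to the hypothesis. So it suffices to examine the $3qB$ sets $F_{j,a}$. $\square$

### 4.3. From small-set expansion to dense edge sets

Represent a regular edge-weighted graph on $[n]=\{1,\dots,n\}$ by a symmetric nonnegative matrix $(\omega_{uv})$ whose rows sum to 1. Write $\omega(S)=\sum_{u,v\in S}\omega_{uv}$. In the problem $\mathrm{SSE}(\eta,\delta)$, the number $\delta n$ is an integer, and one must distinguish between:

- *positive instances*, where some set $S$ of size $\delta n$ has $\omega(S)\ge(1-\eta)\delta n$;
- *negative instances*, where every set $S$ of size $\delta n$ has $\omega(S)\le\eta\delta n$.

The *Small-Set Expansion Hypothesis* of Raghavendra and Steurer [2010] states that, for every $\eta>0$, there is $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ is NP-hard. See Raghavendra et al. [2012] and, for this formulation, Manurangsi [2017].

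We connect this problem to Proposition 6 by random sparsification. Sampling edges until a negative instance offers little more than a spanning forest is a known technique, used for constraint satisfaction by Lee and Manurangsi [2024]. We prove the version that we need.

**Proposition 7.** *For every integer $c\ge1$ and every $\gamma\in(0,1]$, there is $\eta>0$ with the following property. For each fixed $\delta$, a randomized polynomial-time algorithm maps an instance of $\mathrm{SSE}(\eta,\delta)$ to a graph $\Gamma$ and the integer $B=c\delta n^3$ such that, with probability tending to 1 as $n\to\infty$:*

*(a) for a positive instance, some $B/c$ nodes of $\Gamma$ induce at least $2B$ edges;*

*(b) for a negative instance, $\Gamma$ has no $\gamma$-dense set $F'$ with $B\le|F'|\le2B$.*

*Proof.* Let $D=8c$ and $\theta=144c^2\eta$. Choose $\eta\le1/8$ so small that
$$\Big(\frac{2e\theta}{\gamma}\Big)^{\gamma/2}\le\frac1{128eD^2}. \tag{7}$$
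This choice does not depend on $\delta$. Put $\kappa=\delta n$, and assume that $n$ is large enough to have $\kappa\ge2$ and $n^2\ge D$.

The node set of $\Gamma$ is $[n]\times[n^2]$. Join each pair of distinct nodes $(u,i)$ and $(v,i')$ independently with probability $D\omega_{uv}/n^2$. Each probability is at most $D/n^2$, and the probabilities at any node sum to at most $D$.

(a) Let $S$ witness a positive instance. The set $S\times[n^2]$ has $B/c$ nodes, and the expected number of edges that it induces is at least
$$\frac D2\big(n^2\omega(S)-\kappa\big)\ge4B\,(1-\eta-n^{-2})\ge3B.$$
The variance is at most the mean, so Chebyshev's inequality gives (a).

(b) Suppose that the instance is negative.

*Claim.* Every fixed set $Z$ of at most $2B$ nodes of $\Gamma$ induces at most $\theta B$ edges in expectation.

*Proof of the Claim.* Let $S,S'\subseteq[n]$ have size at most $2c\kappa$. Split each into at most $6c$ parts of size at most $\lfloor\kappa/2\rfloor$. Any two parts are contained in a common set of size $\kappa$. Hence
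$$\sum_{u\in S,\,v\in S'}\omega_{uv}\le36c^2\eta\kappa.$$

Let $\tau_u=|Z\cap(\{u\}\times[n^2])|/n^2$. Then $\tau\in[0,1]^n$ and $\sum_u\tau_u\le2c\kappa$. So $\tau$ is a convex combination of indicator vectors of sets of size at most $2c\kappa$. By bilinearity, $\sum_{u,v}\omega_{uv}\tau_u\tau_v\le36c^2\eta\kappa$. The expected number of edges in $Z$ is at most $Dn^2/2$ times this sum, and therefore at most $\theta B$. $\square$

For a forest $T$ on nodes of $\Gamma$, let $|T|$ be its number of nodes and $\pi(T)$ the probability that all its edges are present. There are at most $4^{a-1}$ rooted plane trees with $a$ nodes. Once the root is placed, the probabilities of all embeddings of one such tree sum to at most $D^{a-1}$. Thus
$$\sum_{T\text{ tree},\ |T|=a}\pi(T)\le n^3(4D)^a. \tag{8}$$

Fix an integer $L$ with $2^{1-L}\le\delta$. We consider two events.

The first event is that $\Gamma$ has a connected subgraph with fewer than $L$ nodes and more edges than nodes. Such a subgraph contains a spanning tree and two further edges. By (8), this event has probability at most
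$$\sum_{a<L}n^3(4D)^a\,a^4\Big(\frac D{n^2}\Big)^2=O(1/n).$$

Let $\mathcal T$ be the family of forests with at most $2B$ nodes in which every component has at least $L$ nodes. The second event is that $\Gamma$ contains some $T\in\mathcal T$ together with at least $\gamma B/2$ further edges between nodes of $T$. Put $z=1/(8D)$. By (8),
$$\sum_{T\text{ tree},\ |T|\ge L}\pi(T)z^{|T|}\le n^3\,2^{1-L}\le B.$$
The quantity $\pi(T)z^{|T|}$ is multiplicative over components. Using $1+y\le e^y$, we obtain $\sum_{T\in\mathcal T}\pi(T)z^{|T|}\le e^B$. Consequently,
$$\sum_{T\in\mathcal T}\pi(T)\le e^Bz^{-2B}=(64eD^2)^B.$$

Fix $T\in\mathcal T$ and let $g=\lceil\gamma B/2\rceil$. The further edges are independent of each other and of the edges of $T$. By the claim, the probability that at least $g$ of them are present is at most
$$\frac{(\theta B)^g}{g!}\le\Big(\frac{e\theta B}{g}\Big)^g\le\Big(\frac{2e\theta}{\gamma}\Big)^{\gamma B/2}.$$
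By (7), the second event has probability at most $2^{-B}$.

Assume that neither event occurs, and suppose that $F'$ is $\gamma$-dense with $B\le|F'|\le2B$. Then $\nu(F')\le2B$ and
$$|F'|-\nu(F')>\frac{\gamma}{1+\gamma}|F'|\ge\frac{\gamma B}2.$$
Delete from the graph formed by $F'$ all components with fewer than $L$ nodes. Since the first event does not occur, this does not decrease the number of edges minus the number of nodes. A spanning forest of the remaining graph belongs to $\mathcal T$ and omits more than $\gamma B/2$ of its edges. So the second event occurs, a contradiction. $\square$

### 4.4. The factor three

A negative instance may still produce dense sets with far fewer than $B$ edges. We deal with them by repeated extraction, a standard device for densest subgraph problems (see, for example, Andersen and Chellapilla [2009]).

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\varepsilon>0$. Then no polynomial-time algorithm always finds a solution of FCP$_2$ with at most $(3-\varepsilon)\chi_2(\mathcal N)$ colors. This holds even with one source whose demand is given in unary.*

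*Proof.* Suppose that such an algorithm exists. Choose $\gamma\in(0,1]$ small, $q\ge2$ large and then $c$ large, so that
$$(3-\varepsilon)\Big(1+\frac{12q}c\Big)<\frac{3q}{(1+\gamma)(q+2)}. \tag{9}$$
Take $\eta$ from Proposition 7 and $\delta$ from the hypothesis. Given an instance of $\mathrm{SSE}(\eta,\delta)$, construct $\Gamma$ and $B$. Start with $F^*=\emptyset$ and repeat the following steps:

1. if $|F^*|\ge B$, answer *positive*;
2. if $\Gamma-F^*$ has no edges, answer *negative*;
3. run the algorithm on $\mathcal N_3(\Gamma-F^*,q,B)$ and examine the sets $F_{j,a}$ from the proof of Proposition 6;
4. if one of them is $\gamma$-dense, add its edges to $F^*$; otherwise, answer *negative*.

A dense set is nonempty, so Step 3 is executed at most $B$ times and the procedure takes polynomial time.

Suppose that the instance is positive and the conclusion of Proposition 7(a) holds. While $|F^*|<B$, the graph $\Gamma-F^*$ has $B$ edges on at most $B/c$ nodes. By Proposition 5, the optimum in Step 3 is at most $(1+12q/c)B$. By (9) and Proposition 6, Step 4 always finds a dense set. The answer is therefore *positive*.

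Suppose that the instance is negative and the conclusion of Proposition 7(b) holds. A union of edge-disjoint $\gamma$-dense sets is $\gamma$-dense, since $\nu$ is subadditive. Each iteration adds at most $B$ edges. So a positive answer would give a $\gamma$-dense set $F^*$ with $B\le|F^*|\le2B$, which does not exist.

Instances with bounded $n$ can be solved by enumeration. We have thus solved an NP-hard problem in randomized polynomial time with bounded error, a contradiction. $\square$

## 5. The integrality gap

For $B=1$, a large gap between $\chi_d$ and $\chi_d^*$ is easy to obtain, since a fractional unit can be spread over many disjoint paths. Our constructions show that the gap does not shrink when the demand grows.

**Theorem 4.** *For all integers $d\ge2$ and $B\ge1$ and every $\varepsilon>0$, there is an instance with one source of demand $B$ such that*
$$\chi_d^*(\mathcal N)\le(r+\varepsilon)B\qquad\text{and}\qquad\chi_d(\mathcal N)\ge(d+1-\varepsilon)B.$$
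*Hence the supremum of $\chi_d/\chi_d^*$ over the instances of total demand $B$ is $\rho_d$.*

*Proof.* First let $d=2$. For every $D\ge3$, there is a $D$-regular graph $\Gamma$ of girth greater than $B$ [Erdős and Sachs, 1963]. Consider $\mathcal N_3(\Gamma,q,B)$. Proposition 5 with $F_0=F$ gives $\chi_2^*\le(1+24q/D)B$. Every set of at most $B$ edges of $\Gamma$ is a forest, so it is not 0-dense. Proposition 6 then gives $\chi_2\ge3qB/(q+2)$. It suffices to take $q$ large and then $D$ large.

Now let $d\ge3$. Take a large integer $c$, put $m=B^2+c$ and $\ell=2m+3d$, and choose a prime $p>\max\{m,\ell/\varepsilon\}$. Let $U=\mathbb F_p^2$. Two points are adjacent in $H_j$ unless they lie on a common line of slope $j$. Build $\mathcal N_1$ from these graphs.

Send $B/p^2$ units along every track. Give weight $B/p^2$ to each round of Proposition 3(a). For each $i$ in Proposition 3(b), give the same weight to the $p$ rounds defined by the lines of slope $j(i)$. This solution is feasible, so
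$$\chi_d^*\le rB+\ell B/p\le(r+\varepsilon)B.$$

In an integer solution, the set $U_0$ of Proposition 4 has at most $B$ points, and they determine fewer than $B^2$ slopes. Thus either $U_0$ is empty or $H_j[U_0]$ is complete for at least $c$ indices $j$. Proposition 4 gives $B\le\chi_d/(d+1)+\chi_d/c$, which is the required bound when $c$ is large.

The last assertion follows from Proposition 1. $\square$

## 6. Concluding remarks

We showed that shortest-path routing has the best possible constant approximation ratio for FCP$_d$. This holds for every $d\ge3$ unless $\mathrm P=\mathrm{NP}$, and for $d=2$ under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $d\ge3$, Theorem 1 also applies to estimates of the optimal value. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time lower bound in the spirit of the minimum maximum flow degree has a better worst-case ratio than $LB$.

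Two questions remain for $d=2$. The first is whether Theorem 3 follows from $\mathrm P\ne\mathrm{NP}$ alone. The second concerns RWP$_2$, whose best ratio we place only between 2 and 3, assuming $\mathrm P\ne\mathrm{NP}$. Proposition 6 relies on the flow having at most $B$ paths, so it does not apply to fractional solutions.
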